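# Optimal Deterministic Bounds for Ad Hoc Queries on Anonymized Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table can be anonymized by permuting its sensitive values within small groups. An analyst can then compute, for any aggregate query, an interval that is certain to contain the true answer. The width of this interval grows linearly with the number of groups that the query splits. We determine how narrow such intervals can be in any release that tells an attacker essentially nothing more than the permuted table. The attacker may hold $\kappa$ nats of arbitrary background knowledge, obtained independently of the publisher's random choices. For every query, the limit is the interval between its two $e^{-\kappa}$ quantiles under random permutation.

Our main result is that one release, built without knowing the queries, nearly attains all these limits. For groups of bounded size and $\kappa$ at least logarithmic in the table size, it takes polynomial time to build and to query. Its bounds are always correct. For each SUM or COUNT query chosen independently of the release, they are within a factor $1+\eta$ of optimal, for any fixed $\eta>0$, with high probability over the release and the hidden arrangement. We also show that much weaker privacy goals do not help on random SUM queries. Preventing reconstruction from $b$ random known records out of $n$ needs width of order $\sqrt{nb}$. Keeping a truncated squared error of $D\ll\sigma^2$ against all priors that are smooth at scale $\sigma$ needs width $nD/\sigma$, and this constant is asymptotically exact.

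## 1. INTRODUCTION

Microdata are published so that analysts can ask questions the publisher did not foresee. Anonymization makes the answers uncertain, and the analyst needs to know by how much. The strongest assurance is a *deterministic bound*: an interval that contains the true answer for every table and every outcome of the publisher's coins.

Koudas, Srivastava, Yu and Zhang [9] made such bounds their measure of utility. They divide the records into groups, each with at least $k$ distinct sensitive values spanning a prescribed range, and permute the values within each group. They show that this gives tighter bounds than generalization on the same groups. Their comparison leaves a basic question open. Among *all* releases with the same privacy, how tight can deterministic bounds be?

The known results are far apart. A random SUM query on a permuted table of $n$ records gets an interval of width $\Theta(n)$. Random perturbation has error $O(\sqrt n)$, but only with high probability [16]. Deterministic bounds of width $o(n)$ for all queries at once reveal almost the whole table [3]. An ad hoc query, however, is usually unrelated to the publisher's coins. So a release might be correct on every query and narrow on any given one.

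This paper shows that such releases exist and finds the best of them. The contributions are the following.

- We identify, for every query $f$ and knowledge level $\kappa$, an interval $I_f(\kappa)$ that any release as private as the permuted table must nearly always cover (Theorem 1). This holds even for a release designed for $f$ alone.

- We construct one such release whose bounds, for each additive query, are with high probability within a factor $1+\eta$ of that limit (Theorems 2 and 3). We assume that $\kappa$ is at least logarithmic. For bounded groups and fixed $\eta$, the bounds come from an SQL query on a help table of polynomial size.

- We prove lower bounds for random SUM queries that assume only that the table cannot be reconstructed. Our construction matches them up to a factor depending on the group size when the attacker knows random records (Theorem 6). It matches them with the asymptotically exact constant when the attacker has a smooth, arbitrarily correlated prior (Theorem 7).

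Section 2 gives examples and Section 3 the definitions. Section 4 proves the limit. Section 5 presents the release, and Section 6 analyzes its answers. Section 7 treats weaker privacy goals. Related work is in Section 8, and Section 9 concludes.

## 2. EXAMPLES

Figure 1 shows eight salaries, in thousands, in four groups of two. The groups are collected into two *classes*. For each class we publish two columns, one of which is true.

| record | group | class | column 1 | column 2 |
|---|---|---|---|---|
| 1 | 1 | A | 50 | 52 |
| 2 | 1 | A | 52 | 50 |
| 3 | 2 | A | 62 | 60 |
| 4 | 2 | A | 60 | 62 |
| 5 | 3 | B | 70 | 72 |
| 6 | 3 | B | 72 | 70 |
| 7 | 4 | B | 80 | 82 |
| 8 | 4 | B | 82 | 80 |

**Figure 1: A table with one decoy column per class**

Each record can still take either value of its group. Consider the total salary of records 1, 3, 5 and 7. The permuted table gives $[260,268]$. In Figure 1, class A contributes 112 in both columns and class B contributes 150 or 154, so we get $[262,266]$.

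The gain has a cost: an attacker who knows record 1 now learns record 3. We must choose enough classes and decoys that no background knowledge of a given size can be exploited, and no more.

Now take a large table of pairs whose values differ by $\Delta$, and a query that selects one member from each of $N$ pairs. The permuted table gives width $N\Delta$. The optimum turns out to be about $\Delta\sqrt{2N\kappa}$ when $\kappa$ is well above $\log n$ and well below $N$.

## 3. BACKGROUND

### 3.1 Releases and Bounds

**Tables.** There are $n$ records with public quasi-identifiers and sensitive values $x\in\mathbb R^n$. They are divided into $m$ groups by any method, such as those of [9]. The permuted table reveals the groups and the multiset of values in each, and we treat these as fixed.

Let $\Omega_g$ be the set of arrangements of the values of group $g$ among its records. The *secret* is the true arrangement $z\in\Omega=\Omega_1\times\dots\times\Omega_m$. Let $\nu$ be uniform on $\Omega$, and put
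$$\Lambda=\max\{1,\ \max_g\ln|\Omega_g|\}.$$
Theorems 1 to 4 use only this product structure.

**Queries.** A query is a function $f:\Omega\to\mathbb R$. It is *additive* if $f(z)=\sum_g f_g(z_g)$. SUM and COUNT are additive under any condition on a record, including conditions on its sensitive value. So is AVERAGE under a condition on the quasi-identifiers.

**Releases.** A release $R$ is a randomized function of the secret. It determines numbers $L(f)$ and $U(f)$ such that $L(f)\le f(z)\le U(f)$ always holds. The *width* is $U(f)-L(f)$. We write $\mathcal P_\mu$ for the law of $R$ when the secret has law $\mu$. Queries and background knowledge are independent of the publisher's coins.

### 3.2 Privacy under Background Knowledge

DEFINITION 3.1. *An attacker whose belief about the secret is $\mu$ has* knowledge at most $\kappa$ *if $\mu(z)\le e^{\kappa}\nu(z)$ for all $z$.*

Conditioning $\nu$ on any facts that hold in an $e^{-\kappa}$ fraction of the arrangements gives such a belief. If groups have at most $k$ records, then knowing $b$ values is knowledge at most $b\ln k$. The belief may correlate different groups in any way.

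DEFINITION 3.2. *A release is $(\kappa,\delta)$-safe if $\mathcal P_\mu$ is within total variation distance $\delta$ of $\mathcal P_\nu$ for every $\mu$ with knowledge at most $\kappa$.*

This is entropic security [4, 17], applied to the arrangement. Anyone can sample from $\mathcal P_\nu$ using only the permuted table. The next lemma says that such a simulated release serves the attacker about as well as the real one.

LEMMA 3.1. *Let $R$ be $(\kappa,\delta)$-safe, with $\kappa\ge\ln2$. Let the secret $Z$ have any law $\mu$, and put $\beta=\mu\{z:\mu(z)>e^\kappa\nu(z)/2\}$. For every $A\subseteq\Omega$, the law of $(\mathbf 1_A(Z),R)$ is within distance $2\delta+\beta$ of the law in which $R$ is an independent sample from $\mathcal P_\nu$.*

PROOF. Let $\mu'$ be $\mu$ with the exceptional mass $\beta$ removed. For $E=A$ and $E=A^c$, the distribution $\mu'\mathbf 1_E+(1-\mu'(E))\nu$ has knowledge at most $\kappa$. By linearity, $\|\mathcal P_{\mu'\mathbf 1_E}-\mu'(E)\mathcal P_\nu\|_1\le2\delta$. Add the two inequalities. The removed mass contributes at most $2\beta$ more to the $\ell_1$ distance. □

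## 4. THE LIMIT ON DETERMINISTIC BOUNDS

For $\kappa\ge\ln 2$, define
$$Q_f(\kappa)=\max\{t:\nu(f\ge t)\ge e^{-\kappa}\},\qquad I_f(\kappa)=[-Q_{-f}(\kappa),\,Q_f(\kappa)].$$

THEOREM 1. *For every $(\kappa,\delta)$-safe release and every query $f$, the interval $[L(f),U(f)]$ contains $I_f(\kappa)$ with probability at least $1-2\delta$ under $\mathcal P_\nu$.*

PROOF. Let $\mu$ be $\nu$ conditioned on $f\ge Q_f(\kappa)$. It has knowledge at most $\kappa$. The bounds are always correct, so $U(f)\ge Q_f(\kappa)$ has probability 1 under $\mathcal P_\mu$. By safety it has probability at least $1-\delta$ under $\mathcal P_\nu$. The argument for $L(f)$ is symmetric. □

When $\kappa\ge\ln|\Omega|$, the interval $I_f(\kappa)$ is the full range of $f$. Thus the bounds of [9] are optimal against unlimited knowledge.

For smaller $\kappa$, one could hide the secret among somewhat more than $e^\kappa$ random arrangements. That list is exponentially long. We need a candidate set of nearly the same cardinality that is equally safe, has a short description, and allows fast optimization.

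## 5. ANONYMIZATION WITH DECOYS

Throughout Sections 5 and 6, let $0<\gamma\le1/10$ and $0<\delta\le1/2$, and assume
$$100\,\Lambda\gamma^{-2}\ln(2m/\delta)\le\kappa\le m\Lambda. \tag{1}$$
Set
$$\Gamma=\frac{6\Lambda}{\gamma}\ln\frac{2m}{\delta},\qquad M=\Big\lceil\frac{\gamma\kappa}{\Gamma}\Big\rceil,$$
$$\tau=\frac{(1+\gamma)\kappa}{M}+\frac{4\Lambda}{\gamma}\ln\frac{2M}{\delta},\qquad J=\Big\lceil\frac{2Me^{\tau}}{\delta^2}\Big\rceil .$$

**Algorithm 1** (the decoy release)

1. Assign each group $g$ to a class $h(g)\in[M]$, uniformly and independently.
2. For each class, draw $J-1$ independent uniform arrangements of its groups.
3. For each class independently, insert its true arrangement among them at a uniform position.
4. Publish $h$ and the $M$ lists.

A vector $j\in[J]^M$ picks one entry from each list, and so gives a *candidate* $z^j\in\Omega$. The secret is always a candidate. We let $L(f)$ and $U(f)$ be the minimum and maximum of $f$ over the candidates. There are $e^s$ of them, counted with multiplicity, where $s=M\ln J$.

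THEOREM 2. *The decoy release is $(\kappa,\delta)$-safe. Moreover,*
$$s+\ln(1/\delta)\le(1+3\gamma)\kappa\qquad\text{and}\qquad J\le(2m/\delta)^{18\Lambda/\gamma^2}.$$

The difficulty is that the lists nearly determine the table. An attacker with a correlated belief can use the other lists to attack any one class, so the classes cannot be analyzed separately. We first show that a random assignment spreads any knowledge almost evenly over every set of classes at once.

Fix $\mu$ with knowledge at most $\kappa$. For $T\subseteq[M]$, a subscript $T$ denotes the marginal on the groups whose classes lie in $T$.

LEMMA 5.1. *For each $h$ there is a measure $\mu'\le\mu$ with $\mu'_T\le e^{\tau|T|}\nu_T$ for all $T\subseteq[M]$. Its total mass $q(h)$ satisfies $\mathbb E_h[1-q(h)]\le\delta/2$.*

PROOF. For $z$ in the support of $\mu$, put
$$\ell_g(z)=\ln\big(|\Omega_g|\,\mu(z_g\mid z_{<g})\big).$$
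Then
$$\ell_g\le\Lambda,\qquad \sum_g\ell_g=\ln\frac{\mu(z)}{\nu(z)}\le\kappa,\qquad \mathbb E_\mu[e^{-\ell_g}\mid z_{<g}]\le1. \tag{2}$$
Let $S_c=\sum_{h(g)=c}\ell_g$. Let $\mu'$ be $\mu$ restricted to those $z$ with $S_c\le\tau$ for every class $c$.

*The marginals.* Let $A=h^{-1}(T)$. Every retained $z$ satisfies
$$\mu(z)\le e^{\tau|T|}\,\nu_T(z_A)\prod_{g\notin A}\mu(z_g\mid z_{<g}).$$
Fix $z_A$ and sum over the other coordinates, from the last to the first. The product sums to at most 1, so $\mu'_T\le e^{\tau|T|}\nu_T$.

*The mass.* Put $\lambda=\gamma/(4\Lambda)$ and $\alpha=\gamma\lambda=4\Lambda\lambda^2$. We claim that for all $\ell\le\Lambda$,
$$e^{\lambda\ell}-1\le(1+\gamma)\lambda\ell+\ln(1-\alpha+\alpha e^{-\ell}). \tag{3}$$
The right side minus the left side vanishes at 0 and has derivative
$$\frac{\alpha(1-\alpha)(1-e^{-\ell})}{1-\alpha+\alpha e^{-\ell}}-\lambda(e^{\lambda\ell}-1).$$

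For $0\le\ell\le\Lambda$, concavity gives $1-e^{-\ell}\ge(1-e^{-1})\ell/\Lambda$. So the first term is at least $\alpha\ell/(2\Lambda)=2\lambda^2\ell$. The subtracted term is at most $2\lambda^2\ell$, and the derivative is nonnegative.

For $\ell=-t<0$, put $u=\alpha(e^t-1)\ge\alpha t$. The derivative equals
$$-(1-\alpha)\frac{u}{1+u}+\lambda(1-e^{-\lambda t})\le-\tfrac14\min\{1,\alpha t\}+\min\{\lambda,\lambda^2t\}\le0.$$
This proves (3).

Let $\Pi(z)=\prod_g(1-\alpha+\alpha e^{-\ell_g})$. By (2), $\mathbb E_\mu\Pi\le1$. For fixed $z$, (2) and (3) give
$$\mathbb E_h e^{\lambda S_c}=\prod_g\Big(1+\frac{e^{\lambda\ell_g}-1}{M}\Big)\le e^{(1+\gamma)\lambda\kappa/M}\,\Pi(z)^{1/M}.$$
Jensen's inequality gives $\mathbb E_\mu\Pi^{1/M}\le1$. By Markov's inequality and the choice of $\tau$, we get $\Pr_{z,h}[S_c>\tau]\le\delta/(2M)$. Sum over the $M$ classes. □

PROOF OF THEOREM 2. Fix $h$, and take $\mu'$ and $q$ from Lemma 5.1. Under $\mathcal P_\nu$, all list entries are independent and uniform. The density of $\mathcal P_\mu$ with respect to $\mathcal P_\nu$ is $J^{-M}\sum_j\mu(z^j)/\nu(z^j)$. This is at least
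$$W=J^{-M}\sum_{j\in[J]^M}\frac{\mu'(z^j)}{\nu(z^j)}.$$
We compute the moments of $W$ under $\mathcal P_\nu$. Its mean is $q$.

Suppose $j$ and $j'$ agree exactly on $T$. The two candidates then share the classes in $T$ and are independent elsewhere. If $T$ is empty, their terms are independent. Otherwise the product of their terms has expectation
$$\mathbb E_\nu[(\mu'_T/\nu_T)^2]\le e^{\tau|T|}.$$
At most a $J^{-|T|}$ fraction of the pairs $(j,j')$ agree exactly on $T$. Hence
$$\operatorname{Var}W\le(1+e^\tau/J)^M-1\le e^{\delta^2/2}-1\le\delta^2.$$
Given $h$, the total variation distance is therefore at most
$$\mathbb E(1-W)_+\le1-q+\tfrac12\mathbb E|W-q|\le1-q+\delta/2.$$
Averaging over $h$ proves safety.

For the size, (1) gives $M\le m$. Thus
$$\ln J\le\tau+\ln(4M/\delta^2)\le(1+\gamma)\kappa/M+\Gamma.$$
Since $\kappa/M\le\Gamma/\gamma$, we get $\ln J\le3\Gamma/\gamma$, which is the stated bound on $J$. Since $M\Gamma\le\gamma\kappa+\Gamma$, we get $s\le(1+2\gamma)\kappa+\Gamma$. Finally, (1) gives $\Gamma+\ln(1/\delta)\le\gamma\kappa$. □

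## 6. AGGREGATE QUERY ANSWERING

### 6.1 Help Table and Query Rewriting

The candidates form a product over the classes. An additive query can therefore be maximized or minimized one class at a time.

Store the release as a help table HT with $nJ$ rows. Each row holds a record's quasi-identifiers, its class, a list position and the value at that position. A SUM query with condition C on the quasi-identifiers becomes:

1. R1 = `select class, pos, sum(value) as v from HT where C group by class, pos`
2. R2 = `select min(v) as lo, max(v) as hi from R1 group by class`
3. `select sum(lo), sum(hi) from R2`

Order statistics reduce to counts. The $r$-th largest selected value is at least $t$ exactly when at least $r$ selected values are at least $t$. Trying each threshold gives the exact bounds for MIN, MAX and MEDIAN under conditions on the quasi-identifiers.

For bounded groups, fixed $\gamma$ and $\delta\ge1/\mathrm{poly}(n)$, all of this takes polynomial time.

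### 6.2 Optimality

For additive queries, a small increase in $\kappa$ causes only a small increase in the limit.

LEMMA 6.1. *If $f$ is additive and $\mathbb E_\nu f=0$, then $Q_f((1+3\gamma)\kappa)\le(1+6\gamma)\,Q_f(\kappa)$.*

PROOF. Put $\kappa_0=(1-\gamma)\kappa$. If $\nu(f=\max f)\ge e^{-\kappa_0}$, both quantiles equal $\max f\ge0$ and we are done.

Otherwise, by continuity, there is $t>0$ such that $\mu=e^{tf-\phi}\nu$ has relative entropy $\kappa_0$ with respect to $\nu$. Here $\phi=\ln\mathbb E_\nu e^{tf}\ge0$. Markov's inequality gives
$$t\,Q_f((1+3\gamma)\kappa)\le(1+3\gamma)\kappa+\phi. \tag{4}$$

The measure $\mu$ is a product. Its log-density $\ell=tf-\phi$ is a sum of independent terms $\ell_g\le\Lambda$ with $\mathbb E_\mu e^{-\ell_g}=1$. For $u\le\Lambda$ we have
$$u^2\le(2+\Lambda)(e^{-u}-1+u).$$
This follows from Taylor's formula when $u\le0$, and from $e^{-u}\ge(2-u)/(2+u)$ when $u>0$. Hence
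$$\operatorname{Var}_\mu\ell\le\sum_g\mathbb E_\mu\ell_g^2\le(2+\Lambda)\kappa_0\le0.03\,\gamma^2\kappa^2.$$

By Chebyshev's inequality, the event $|\ell-\kappa_0|\le\gamma\kappa/2$ has $\mu$-probability at least $1/2$. Its $\nu$-probability is then at least $\frac12e^{-\kappa+\gamma\kappa/2}\ge e^{-\kappa}$. Therefore
$$t\,Q_f(\kappa)\ge(1-3\gamma/2)\kappa+\phi. \tag{5}$$
Since $\phi\ge0$, the ratio of the right sides of (4) and (5) is at most $(1+3\gamma)/(1-3\gamma/2)\le1+6\gamma$. □

THEOREM 3. *For every query $f$, with probability at least $1-2\delta$ under $\mathcal P_\nu$, the decoy release satisfies*
$$[L(f),U(f)]\subseteq I_f((1+3\gamma)\kappa).$$
*If $f$ is additive, then on this event*
$$U(f)-L(f)\le(1+6\gamma)\,|I_f(\kappa)|.$$
*The same holds with probability at least $1-3\delta$ under $\mathcal P_\mu$, for every $\mu$ with knowledge at most $\kappa$.*

PROOF. Let $\kappa'=(1+3\gamma)\kappa$. Under $\mathcal P_\nu$, each of the $e^s$ candidates has law $\nu$. Also $\nu(f>Q_f(\kappa'))<e^{-\kappa'}$. By a union bound and Theorem 2, $U(f)>Q_f(\kappa')$ has probability at most $e^{s-\kappa'}\le\delta$. The lower end is symmetric.

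For the second claim, center $f$ and apply Lemma 6.1 to $f$ and $-f$. The last claim follows from safety. □

Theorems 1 to 3 together are the main result. Each additive query is answered almost as well as by the best safe release built for that query, even one of unlimited size.

We can also bound the width on an arbitrary fixed table.

THEOREM 4. *Let $f$ be additive, and let $V=\sum_g(\max f_g-\min f_g)^2$. For every secret $z$, the decoy release satisfies*
$$\mathbb E[U(f)-L(f)]\le|f(z)-\mathbb E_\nu f|+3\sqrt{V\kappa}.$$

PROOF. Center each $f_g$. Let $f_c$ and $V_c$ be the parts of $f$ and $V$ that come from class $c$. The class contributes to the width at most $|f_c(z)|$ plus the range of the set consisting of 0 and its $J-1$ decoy values.

Given $h$, Hoeffding's lemma and the usual maximal inequality bound the expected range by $\sqrt{2V_c\ln J}$. These terms sum to at most $\sqrt{2Vs}$.

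Over the choice of $h$, the number $f_c(z)$ has mean $f(z)/M$ and variance at most $V/M$. So $\sum_c\mathbb E|f_c(z)|\le|f(z)|+\sqrt{MV}$. Now use $M\le s\le1.3\kappa$. □

Suppose the groups have size at most $k$ and range at most $\Delta$. A SUM over a set $P$ of records then has $V\le k\Delta^2|P|$. For uniformly random $P$, the first term in Theorem 4 has mean at most $\Delta\sqrt n/2$. So on every table the average width is $O(\Delta\sqrt{kn\kappa})$.

### 6.3 A Small Variant

The polynomial in Theorem 2 has high degree. If it is enough to protect the average individual, $kn$ rows suffice.

Suppose all groups have size $k$, and divide them into any number $M$ of equal classes. For each class $c$, draw a uniform $u_c\in\mathbb Z_k$ and cyclically shift the values of each of its groups by $u_c$. Publish the classes and the resulting arrangement $y$. There are $k^M$ candidates.

THEOREM 5. *Under $\mathcal P_\nu$, the bounds for any $f$ lie in $I_f(M\ln k+\ln(1/\delta))$ with probability at least $1-2\delta$. For an attacker with knowledge at most $\kappa$, the posterior of a record's value is within distance $\sqrt{\kappa/(2M)}$ of a uniform draw from its group, on average over records and releases.*

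PROOF. Under $\mathcal P_\nu$ each candidate has law $\nu$, so the union bound of Theorem 3 applies.

The map $(u,z)\mapsto(u,y)$ is a bijection. Hence $(u,y)$ has relative entropy at most $\kappa$ from uniform. By the chain rule and superadditivity, the expected relative entropies of the $u_c$ given $y$ sum to at most $\kappa$. Apply Pinsker's and Jensen's inequalities. When $u_c$ is uniform, each record of class $c$ is uniform over its group. □

## 7. WEAKER PRIVACY GOALS

Safety protects every predicate of the table. One might hope for much better bounds by asking only that individual values stay hard to estimate. We show that this is not possible.

In this section a *scheme* is any randomized map from tables $x\in\mathbb R^n$ to bounds
$$L(P)\le\sum_{i\in P}x_i\le U(P),\qquad P\subseteq[n].$$
It need not use groups. The *mean width* $w(R)$ of a release is the average of $U(P)-L(P)$ over all $P$. The following lemma adapts Cover's argument for sequence prediction [2, 15].

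LEMMA 7.1. *A release with finite bounds determines functions $p_i(\varepsilon_1,\dots,\varepsilon_{i-1})$ such that, for every $\varepsilon\in\{\pm1\}^n$,*
$$\sum_i\varepsilon_i\big(x_i-p_i(\varepsilon_{<i})\big)\le w(R).$$

PROOF. Let $P=\{i:\varepsilon_i=1\}$ and $F(\varepsilon)=U(P)-L(P^c)$. Then $F(\varepsilon)\ge\langle\varepsilon,x\rangle$, and the average of $F$ is $w(R)$. Put $p_i=\mathbb E[\varepsilon_iF\mid\varepsilon_{<i}]$ under uniform signs. Telescoping the conditional expectations gives $F=w(R)+\sum_i\varepsilon_ip_i$. □

We read $p_i$ as a prediction of $x_i$. If background knowledge lets the attacker correlate $\varepsilon_i$ with the sign of the prediction error, the lemma forces the errors to be small.

### 7.1 Known Records

THEOREM 6. *Let $X$ have any prior, and let a scheme have expected mean width $w$. Suppose the attacker learns each record independently with probability $\theta>0$. Then the posterior medians $\hat X_i$ satisfy*
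$$\mathbb E\sum_i|\hat X_i-X_i|\le2w/\sqrt\theta.$$

PROOF. Assume $w<\infty$, and condition on the release throughout. Define signs recursively by $\varepsilon_i=\xi_iS_i$. Here $S_i=\pm1$ is the sign of $X_i-p_i(\varepsilon_{<i})$, and the $\xi_i$ are independent signs of mean $\sqrt\theta$. Lemma 7.1 gives
$$\sqrt\theta\,\sum_i\mathbb E|X_i-p_i|\le w(R). \tag{6}$$

We show that the known records are at least as useful as $\varepsilon$. Let $O_j$ be $X_j$ if record $j$ is known, and a blank otherwise. Put $H_j=(\varepsilon_{\le j},O_{>j})$, and let $G$ be a bounded function of $X$.

Condition on $(\varepsilon_{<j},O_{>j})$. Then $S_j$ is a function of $X_j$, and $\operatorname{Var}\varepsilon_j\ge\operatorname{Var}S_j$. Both variables are two-valued, so
$$\operatorname{Var}\mathbb E[G\mid\varepsilon_j]=\frac{\theta\operatorname{Cov}(G,S_j)^2}{\operatorname{Var}\varepsilon_j}\le\theta\operatorname{Var}\mathbb E[G\mid S_j]\le\theta\operatorname{Var}\mathbb E[G\mid X_j].$$
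(If $S_j$ is constant, the left side is zero.) The last expression equals $\operatorname{Var}\mathbb E[G\mid O_j]$. Hence $\mathbb E\operatorname{Var}(G\mid H_{j-1})\le\mathbb E\operatorname{Var}(G\mid H_j)$ for every $j$, and so
$$\mathbb E\operatorname{Var}(G\mid O)\le\mathbb E\operatorname{Var}(G\mid\varepsilon).$$

Apply this to $G_t=\mathbf 1[X_i>t]$. A distribution function $F$ has mean absolute deviation $\int\min(F,1-F)\le2\int F(1-F)$ about its median. Since $p_i$ is a function of $\varepsilon$,
$$\mathbb E|\hat X_i-X_i|\le2\int\mathbb E\operatorname{Var}(G_t\mid O)\,dt\le2\int\mathbb E\big(G_t-\mathbf 1[p_i>t]\big)^2dt=2\,\mathbb E|X_i-p_i|.$$
Sum over $i$, use (6), and average over the release. □

COROLLARY. *Fix $k$. Let the groups have size at most $k$ and ranges in $[\Delta/2,\Delta]$, and let the secret be uniform. There are $c_k,C_k>0$ such that the following holds for large $n$ and $C_k\ln n\le b=\theta n\le n/2$. The least expected mean width that forces expected error $c_k\Delta$ per record on this attacker is $\Theta_k(\Delta\sqrt{nb})$.*

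PROOF. The lower bound is Theorem 6. For the upper bound, use the decoy release with $\kappa=2b\ln k+1$, $\delta=1/n$ and $\gamma=1/10$. If $\kappa>m\Lambda$, use the permuted table, whose widths are at most $n\Delta$. Otherwise Theorem 4 gives the width.

With probability at least $2^{-k}-o(1)$, at most $2b$ records are known and none is in the group of record $i$. That group has two consecutive values at least $\Delta/(2k)$ apart. By Lemma 3.1, any estimate then falls on the wrong side of their midpoint with probability at least $1/k-2\delta$. □

### 7.2 Smooth Priors

An attacker may instead know a little about everyone. Call a prior on $\mathbb R^n$ *$\sigma$-smooth* if its density satisfies
$$\pi(x)\le e^{\|x-x'\|_1/\sigma}\,\pi(x')\qquad\text{for all }x,x'.$$
Such a prior may have any location and arbitrary dependence between records.

We measure an error $d$ by
$$\psi_\sigma(d)=\sigma|d|\big(1-e^{-|d|/\sigma}\big).$$
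This is a softly truncated square: it is close to $d^2$ when $|d|\ll\sigma$, and grows only linearly for large errors. It increases with $|d|$ and with $\sigma$.

DEFINITION 7.1. *A scheme is $(\sigma,D)$-protecting if, for every $\sigma$-smooth prior, every estimate $\hat X$ computed from the release has $\frac1n\sum_i\mathbb E\,\psi_\sigma(\hat X_i-X_i)\ge D$.*

Blurring each record separately gives mean width of order $n\sqrt D$. The optimum is quadratic in the protection radius $\sqrt D$.

THEOREM 7.

(a) *Every $(\sigma,D)$-protecting scheme has $\sup_x\mathbb E\,w(R)\ge nD/\sigma$.*

(b) *For every $\eta>0$ there is $c>0$ with the following property. For fixed $0<D\le c\sigma^2$ and all large $n$, a polynomial-time $(\sigma,D)$-protecting scheme has expected width at most $(1+\eta)nD/\sigma$ for every table and every set $P$.*

PROOF. (a) Take $\sigma'>\sigma$, and define $\sigma''$ by $1/\sigma'+1/\sigma''=1/\sigma$. Let the $X_i$ be independent Laplace variables of scale $\sigma''$. Let $H_i$ be $X_i$ plus independent Laplace noise of scale $\sigma'$. Given $H$, the law of $X$ is $\sigma$-smooth.

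Choose $\varepsilon_i=\operatorname{sign}(H_i-p_i)$ recursively, and put $d_i=X_i-p_i$. Given $X$, the release and $H_{<i}$, the sign $\varepsilon_i$ has mean $\operatorname{sign}(d_i)(1-e^{-|d_i|/\sigma'})$. Lemma 7.1 gives
$$\sum_i\mathbb E\,\psi_{\sigma'}(d_i)\le\sigma'\,\mathbb E\,w(R).$$
For each value of $H$, the $p_i$ are estimates computed from the release. Since $\psi_{\sigma'}\ge\psi_\sigma$, the left side is at least $nD$. Let $\sigma'$ decrease to $\sigma$.

(b) Fix a small $\gamma$. Put $r=(1+\gamma)\sqrt D$ and $a=r/\sigma$. Draw $Z$ uniformly from $\{\pm1\}^n$, and publish:

- the noisy table $Y=x+rZ$;
- the total $T=\sum_iZ_i$;
- the decoy release for the secret $Z$, with $m=n$, $\delta=1/n$ and $\kappa=(1+\gamma)na^2/2$.

Condition (1) holds for small fixed $a$ and large $n$.

*Width.* If $\varepsilon$ is the sign vector of $P$, then
$$\sum_{i\in P}x_i=\sum_{i\in P}Y_i-\frac r2\big(T+\langle\varepsilon,Z\rangle\big).$$
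We bound $\langle\varepsilon,Z\rangle$ using the candidates. Each of the $e^s$ candidates is uniform, so the expected maximum of $\langle\varepsilon,\cdot\rangle$ over them is at most $\sqrt{2ns}$. The minimum is symmetric. The expected width is therefore at most $r\sqrt{2ns}\le(1+O(\gamma))\,nD/\sigma$.

*Protection.* Let $X$ have a $\sigma$-smooth prior. Given $Y$, the posterior $\mu_Y(z)$ is proportional to $\pi(Y-rz)$. Flipping one sign changes it by a factor of at most $e^{2a}$. So $\mathbb E[Z_i\mid Y,Z_{<i}]=\tanh u_i$ for some $|u_i|\le a$, and
$$\ln\frac{\mu_Y(Z)}{\nu(Z)}=\sum_i\ln(1+Z_i\tanh u_i).$$
The $i$-th term has conditional mean $u_i\tanh u_i-\ln\cosh u_i\le a^2/2$ and conditional variance at most $a^2$. Thus $I(Z;Y)\le na^2/2$. By Chebyshev's inequality, the sum is at most $(1+\gamma/2)na^2/2$ with probability $1-o(1)$.

The total $T$ takes $n+1$ values. Conditioning on it adds at most $\ln(n(n+1))$ to the log-density, except with probability $1/n$. So Lemma 3.1 applies to the posterior given $(Y,T)$, with $\mathbb E\beta=o(1)$. Also,
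$$\sum_iI(Z_i;Y,T)\le I(Z;Y,T)\le na^2/2+\ln(n+1).$$
Combine Lemma 3.1 with Pinsker's inequality. On average over $i$, the joint law of $Z_i$ and everything published is within distance $a/2+o(1)$ of one in which $Z_i$ is an independent fair sign.

For a fair sign and any real $v$, we have $\mathbb E\min\{(v+rZ_i)^2,4r^2\}\ge r^2$. We also have $\psi_\sigma(d)\ge(1-a)\min\{d^2,4r^2\}$. Taking $v=\hat X_i-Y_i$, the average loss of any estimate is at least
$$(1-a)\,(1-2a-o(1))\,r^2.$$
Choose $\gamma$ small in terms of $\eta$, and then $c$ small in terms of $\gamma$. For large $n$, the loss is then at least $D$. □

## 8. RELATED WORK

Permutation with deterministic query bounds and a help table is due to Koudas et al. [9]. Anatomy [21] is a closely related form of release. Later work strengthened the conditions on groups for numerical values [10] and for logical background knowledge [12]. Attacks through known records [19] and learned correlations [8] showed why such knowledge must be modeled. Bailie, Gong and Meng [1] analyze swapping under differential privacy with invariants. To our knowledge, no earlier work determines the best deterministic bounds over all releases.

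Hiding the true table in a set of alternatives, and reporting the range of a query over that set, is the camouflage method of Gopal, Garfinkel and Goes [6]. Its privacy goal is a protection interval for each record.

Our safety notion comes from Russell and Wang [17] and Dodis and Smith [4]. They show that a key about as long as the attacker's knowledge suffices for entropically secure encryption. Theorem 2 obtains nearly that length with a candidate set over which additive functions can be optimized efficiently. Lemma 5.1 uses the chain-rule approach to sampling from weak sources [13, 20], and its conclusion is a form of blockwise density [5]. The second moment calculation is a soft covering argument [7].

Dinur and Nissim [3] reconstruct a table from answers that are all accurate to $o(n)$. Section 7 assumes only that the bounds are correct and narrow on average. Lemma 7.1 follows Cover [2, 15], and the comparison of noisy signs with erasures in Theorem 6 follows Polyanskiy and Wu [14]. The connection between Bernoulli width and estimation error is related to Talagrand's minoration [18] and to the Bayesian approach of Liu and Zadik [11].

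## 9. CONCLUSION

Deterministic bounds need not be as wide as those of a permuted table. Against $\kappa$ nats of background knowledge, the best possible bounds are essentially the $e^{-\kappa}$ quantiles of the query. For bounded groups and at least logarithmic $\kappa$, one release of polynomial size nearly attains them for each additive query. Plain permutation is the case of unlimited knowledge.

The results are theoretical and have limits. The privacy guarantee assumes a bound on the attacker's knowledge, so it is not differential privacy. Queries chosen by inspecting the release get correct but possibly wide bounds. It remains open whether the optimum can be reached with a help table of nearly linear size, or in polynomial time for large groups.
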